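# One-Way Links Separate Single from Double Integrators in Event-Triggered Formation Control with Connectivity Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the event-triggered edge-tension controllers of Yi, Wei, Dimarogonas and Johansson are studied on rooted directed graphs. A graph is called safe if the controller remains defined and keeps every link for all time, for all formations, agent gains, thresholds and admissible initial states. In dimension at least two, a graph is safe for double integrators if and only if it has no tug-of-war path, that is, no path whose inner links are two-way and whose two end links are one-way and point outwards. This depends on the barrier weight that the controller puts on relative speeds. In these dimensions single integrators meet a second obstruction, called a whip, and the two obstructions characterize safety whenever no one-way link lies on a directed triangle. A single one-way link can break the single-integrator controller, even with unit gains, but never the double-integrator controller. With unit gains, a one-way ring of single integrators, each with one two-way partner, is safe exactly when the ring has at most nine members. The positive results exclude Zeno behavior and give exponential convergence, the latter under a gain inequality for double integrators.

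## 1. Introduction

Distributed formation control relies on links that exist only while the agents stay within range. A standard way to keep them is to give each link a potential that blows up before the link is lost, see e.g., Ji and Egerstedt (2007), Zavlanos and Pappas (2007), and Boskos and Dimarogonas (2017) for robustness to bounded inputs. On an undirected graph the two ends of a link pull on each other equally, so the total tension serves as a Lyapunov function. The edge-wise funnel coupling of Lee et al. (2021) uses the same symmetry.

Yi et al. (2016) showed that such controllers need not be updated continuously. They combined the edge-tension function with decaying triggering thresholds, as in Seyboth et al. (2013), and treated single and double integrators on undirected graphs. In their double-integrator controller the singular weight of a link multiplies the relative speed as well as the relative position. This feature plays no role in their connectivity proof, where the corresponding term has a favorable sign and is dropped.

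On the other hand, links are often one-way, since an agent may follow another that does not sense it. Restrepo et al. (2021, 2023) obtained connectivity-preserving barrier controllers for directed spanning trees and directed cycles. Mukherjee et al. (2017) gave a sufficient stability test for directed potential-based interactions in terms of incidence matrices. Sabattini et al. (2015) preserved strong connectivity, rather than each link, by decentralized estimation. These works do not classify the graphs on which a barrier controller keeps its links. For equality constraints on distances, the related notion is persistence, see Hendrickx et al. (2007). Theran et al. (2026) showed that it is neither necessary nor sufficient for local exponential stability of a directed distance-based controller.

In this paper, we ask on which directed graphs the two controllers of Yi et al. (2016) still work, and whether the answer is the same for both. For rooted graphs and dimension at least two, we prove the following.

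- For double integrators, the only obstruction is a tug-of-war path (Theorem 4.1). If the singular weight on relative speeds is removed, then even one-way cycles fail (Proposition 4.2).
- For single integrators, tension can also be amplified around a directed cycle until the links fail in finite time. With arbitrary agent gains, we classify the safe graphs among those in which no one-way link lies on a directed triangle (Theorem 3.2).
- With unit gains, this amplification depends on the size of the graph, and we find its exact onset in one family (Theorem 3.4).

Hence double integrators are safe on strictly more graphs. Our sufficient conditions cover undirected graphs, directed spanning trees and directed cycles, and also many graphs that mix one-way and two-way links.

Section 2 collects the preliminaries. Sections 3 and 4 treat single and double integrators. Section 5 gives examples with exactly one one-way link, and Section 6 concludes.

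**Notations:** $\|\cdot\|$ is the Euclidean norm and $a\cdot b$ the inner product. Inequalities between vectors are componentwise. An $n\times n$ matrix acts on $(\mathbb R^p)^n$ through its Kronecker product with $I_p$. For a Laplacian matrix $M$, $\rho_2(M)$ is the least real part of a nonzero eigenvalue.

## 2. Preliminaries

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a directed graph on $n\ge2$ agents. The *arc* $i\to j$ means that agent $i$ senses agent $j$, and $N_i=\{j:i\to j\}$. A *link* is a pair $f=\{i,j\}$ that carries at least one arc. It is *two-way* if it carries both arcs and *one-way* otherwise. Throughout, $\mathcal G$ is *rooted*: some agent can be reached from every agent along arcs.

Each agent has a gain $c_i>0$. Given link weights $w_{ij}=w_{ji}\ge0$, the Laplacian $L_w$ is defined by
$$(L_w\phi)_i=c_i\sum_{j\in N_i}w_{ij}(\phi_i-\phi_j).$$
We use two standard facts about Laplacians of weighted directed graphs. First, the transition matrices of $\dot\phi=-M(t)\phi$ are row-stochastic. Second, for constant $M$, the eigenvalue zero is semisimple and all other eigenvalues have positive real part, so $Me^{-tM}\to0$ as $t\to\infty$.

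**Definition 2.1.** A *tug-of-war path* is a path of distinct agents
$$i_0\leftarrow i_1\leftrightarrow\cdots\leftrightarrow i_{m-1}\to i_m,\qquad m\ge2,$$
whose first and last links are one-way, as shown, and whose other links are two-way. A *mixed cycle* is a directed cycle with at least one one-way link. A *whip* is a mixed cycle with no chord, together with an arc $b\to b'$ from an agent on the cycle to an agent off it. The *length* of the whip is that of its cycle.

Here a chord is any link between nonconsecutive agents of the cycle. The link $\{b,b'\}$ may be of either kind. Tug-of-war paths can be detected in polynomial time: for each pair of one-way arcs with different heads, delete the heads and test whether the tails remain and are joined by two-way links.

**Lemma 2.2.** Suppose $L_w\phi=0$ for some $\phi\in(\mathbb R^p)^n$, and $\phi$ differs at the two ends of a link of positive weight. Then $\mathcal G$ has a tug-of-war path.

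*Proof.* Taking a coordinate, we may assume $p=1$. Call an arc $i\to j$ of positive weight *rising* if $\phi_j>\phi_i$ and *falling* if $\phi_j<\phi_i$. Since $L_w\phi=0$, an agent has a rising arc if and only if it has a falling arc. By hypothesis some agent $a$ has both.

Follow a rising arc from $a$. If its link is two-way, the reverse arc is falling, so the next agent has a rising arc and we continue. As $\phi$ increases strictly, the walk ends with a one-way link. Do the same with falling arcs from $a$. The two walks form a tug-of-war path, whose agents are distinct because $\phi$ is strictly monotone along it. ∎

**Lemma 2.3.** If $\mathcal G$ has no whip, then every arc starting on a mixed cycle belongs to a link of that cycle.

*Proof.* Let $Z$ be a shortest mixed cycle violating the claim. If $Z$ has no chord, the extra arc leaves $Z$ and gives a whip.

If $Z$ has a chord, then some arc $b\to j$ of the chord, followed by the part of $Z$ from $j$ to $b$, is a mixed cycle. This is clear for a one-way chord. For a two-way chord it holds because the two resulting cycles cover $Z$. The new cycle is shorter and omits the link from $b$ to its successor on $Z$. This contradicts the choice of $Z$. ∎

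**Lemma 2.4.** Let $M(t)$ be the Laplacian of a fixed rooted graph, with continuous arc weights in a compact subset of $(0,\infty)$. Suppose $\dot\phi=-M(t)\phi+O(e^{-\beta t})$ with $\beta>0$. Then $\max_{i,j}\|\phi_i-\phi_j\|\to0$ exponentially. If also $M(t)\to M_0$ and $\beta<\rho_2(M_0)$, then this maximum is $O(e^{-\beta t})$.

*Proof.* Under these hypotheses the consensus subspace of $\dot\phi=-M(t)\phi$ is uniformly exponentially stable (Moreau, 2004). Variation of constants gives the first claim.

For the second, pass to the quotient by the consensus subspace and fix $\beta<\beta'<\rho_2(M_0)$. In a suitable Euclidean norm, $-M_0$ has logarithmic norm less than $-\beta'$. The same holds for $-M(t)$ when $t$ is large, and variation of constants applies again. ∎

### 2.2 Formation Control Problem

Agent $i$ has position $x_i\in\mathbb R^p$, and $\Delta>0$ is the range of a link. A *formation* is a family of desired displacements $d_{ij}=\tau_i-\tau_j$, with $\tau_i\in\mathbb R^p$ and $\|d_{ij}\|<\Delta$ on every link. The formation $d=0$ is called *rendezvous*.

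Put $y_i=x_i-\tau_i$. The *margin*, *slack* and *weight* of a link $f=\{i,j\}$ are
$$\delta_f=\Delta-\|d_{ij}\|,\qquad \sigma_f=\delta_f-\|y_i-y_j\|,\qquad \omega_f=\frac{\delta_f}{\sigma_f^2}+\frac1{\sigma_f}.\tag{1}$$
These are the weights of Yi et al. (2016): $\omega_f(y_i-y_j)$ is the gradient in $y_i$ of the edge-tension function $\|y_i-y_j\|^2/\sigma_f$. They are defined on
$$\mathcal Y=\{y:\sigma_f>0\text{ for all links }f\}.$$
On $\mathcal Y$, every link satisfies $\|x_i-x_j\|<\Delta$ and $\omega_f\ge\omega^0_f:=2/\delta_f$. An initial state is *admissible* if $y(0)\in\mathcal Y$. Initial speeds are unrestricted.

Each closed loop below has a unique solution, constructed from one triggering time to the next. Let $[0,T)$ be the maximal interval on which $y(t)\in\mathcal Y$ and the triggering times do not accumulate. If $T=\infty$, connectivity is preserved and there is no Zeno behavior.

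If $T<\infty$, we say that the solution *breaks down*. In that case
$$\inf_{t<T}\min_f\sigma_f(t)=0.\tag{2}$$
Indeed, otherwise the closed loop is a linear system with bounded coefficients and bounded input, so the sampled signals are Lipschitz on $[0,T)$. The thresholds are bounded below there. Hence there are finitely many events, and the solution extends past $T$.

Breakdown thus means reaching the boundary of the controller's domain in finite time. For rendezvous, this boundary is where a link has physical length $\Delta$.

**Definition 2.5.** $\mathcal G$ is *safe* in $\mathbb R^p$ for a controller if $T=\infty$ for all formations, gains, threshold parameters and admissible initial states.

The next lemma supplies the formations used in the counterexamples.

**Lemma 2.6.** Let $p\ge2$. Let $\mathcal K$ be the set of links of either (a) a tug-of-war path, with $l_f=1$, or (b) a whip, with arbitrary numbers $l_f>0$. There is $\delta^*>0$ such that, for every small $\eta>0$, some formation has $\delta_f=\eta l_f$ for $f\in\mathcal K$ and $\delta_f\ge\delta^*$ for $f\notin\mathcal K$.

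*Proof.* We first place the $\tau_i$ in a plane so that the links of $\mathcal K$ have length $\Delta$ and all other links are shorter.

(a) Take a regular polygon with an odd number $K\ge m+2$ of vertices, whose longest diagonals have length $\Delta$. These diagonals form a $K$-cycle. Put the path on $m+1$ consecutive vertices of that cycle and all other agents at the center. Scaling by $1-\eta/\Delta$ gives the formation.

(b) Take an equilateral triangle $ABC$ of side $\Delta$. Put $b$ at $A$ and the other agents of the cycle alternately at $B$ and $C$. Put $b'$ at distance $\Delta$ from $A$ in the direction of the centroid, and all remaining agents at the centroid. Since the cycle has no chord, all links outside $\mathcal K$ are shorter than $\Delta$.

The gradients of the side lengths of a closed polygon are linearly independent unless all sides are parallel. The length of $\{b,b'\}$ can be adjusted by moving $b'$. So the implicit function theorem gives nearby points with lengths $\Delta-\eta l_f$ on $\mathcal K$. ∎

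## 3. Formation Control with One-Way Links: Single Integrators

In this section, the agents and their controllers are
$$\dot x_i(t)=u_i(t)=-g_i(t^i_k),\quad t\in[t^i_k,t^i_{k+1}),\qquad g=L_\omega y.\tag{3}$$
Given $\alpha,\beta>0$, the triggering times are $t^i_1=0$ and
$$t^i_{k+1}=\inf\{t>t^i_k:\|g_i(t)-g_i(t^i_k)\|>\alpha e^{-\beta t}\}.\tag{4}$$
For an undirected graph and $c_i=1$, this is the scheme of Yi et al. (2016). With $e_i(t)=g_i(t)-g_i(t^i_k)$, we have
$$\dot y=-L_\omega y+e,\qquad \|e_i(t)\|\le\alpha e^{-\beta t}.\tag{5}$$
By row-stochasticity, $\max_i\|y_i(t)\|\le\max_i\|y_i(0)\|+\alpha/\beta$.

We first describe the motion near a point $y^*\in\partial\mathcal Y$. Let $\mathcal A$ be its set of *taut* links, those with $\sigma_f(y^*)=0$. For these links and $y$ near $y^*$, put $r_{ij}=(y_j-y_i)/\|y_j-y_i\|$. For $\lambda\in\mathbb R^{\mathcal A}$, define velocities $v_i$ and a square matrix $R=R(y)$ by
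$$v_i=c_i\sum_{j\in N_i,\ \{i,j\}\in\mathcal A}\lambda_{ij}r_{ij},\qquad (R\lambda)_{ij}=r_{ij}\cdot(v_i-v_j).\tag{6}$$
Thus $R\lambda$ is the rate at which the tensions $\lambda$ create slack. For $\mu\in\mathbb R^{\mathcal A}$, expanding $\mu^\top R\lambda$ gives
$$(R^\top\mu)_f=\sum_{\text{arcs }i\to j\text{ of }f}c_i\,F_i\cdot r_{ij},\qquad F_i=\sum_{j:\{i,j\}\in\mathcal A}\mu_{ij}r_{ij}.\tag{7}$$

A *jam* at $y^*$ is a nonzero $\lambda\ge0$ with $R(y^*)\lambda\le0$. The absence of jams is an analogue of the completely-$\mathcal S$ condition for oblique reflection, see Reiman and Williams (1988) and Bernard and El Kharroubi (1991). The linear test function in the next proof comes from that theory.

**Lemma 3.1.** Fix the formation, the gains and $\alpha,\beta$.

(a) Suppose no point of $\partial\mathcal Y$ has a jam. Then every solution has $T=\infty$ and converges to the formation exponentially. If $\beta<\rho_2(L_{\omega^0})$, its inter-event times have a positive lower bound.

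(b) Suppose $R(y^*)^\top\mu<0$ for some $y^*\in\partial\mathcal Y$ and $\mu\ge0$. Then every solution starting in $\mathcal Y$ close enough to $y^*$ breaks down, and it tends to a boundary point that has a jam.

*Proof.* In a small ball $U$ of radius $\varrho$ around a point $y^*\in\partial\mathcal Y$, the links outside $\mathcal A$ have bounded weights. Hence (5) gives
$$\dot y=v+O(1),\qquad \dot\sigma_{\mathcal A}=R(y)\lambda+O(1),\tag{8}$$
with $\lambda_{ij}=\omega_{ij}\|y_i-y_j\|$. Every component of $\lambda$ is arbitrarily large on $U\cap\mathcal Y$ if $\varrho$ is small. For $\mu\ge0$ put $\psi=\mu^\top\sigma_{\mathcal A}$. Then $\psi\ge0$ on $\mathcal Y$ and $\psi(y^*)=0$.

(a) Ville's theorem of the alternative states that either $R\lambda\le0$ has a nonzero solution $\lambda\ge0$, or $R^\top\mu>0$ has a solution $\mu\ge0$, see Cottle et al. (1992). If $y^*$ has no jam, choose such a $\mu$. By (8), for small $\varrho$ there is $a>0$ with
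$$\dot\psi\ge a(1+\|\dot y\|)\quad\text{while } y\in U.$$
We may assume $y(0)\notin U$. Whenever $y(t)$ is within $\varrho/2$ of $y^*$, it has traveled at least $\varrho/2$ since it last entered $U$. Hence $\psi(y(t))\ge a\varrho/2$. It follows that a boundary point without a jam is not in the closure of the trajectory.

The trajectory is bounded, so under the hypothesis its closure is a compact subset of $\mathcal Y$. By (2), $T=\infty$. The weights are bounded, and Lemma 2.4 gives exponential convergence. In particular $\omega\to\omega^0$.

If $\beta<\rho_2(L_{\omega^0})$, Lemma 2.4 and (5) give $\dot y=O(e^{-\beta t})$. Thus $\|\dot g_i\|\le Ce^{-\beta t}$ almost everywhere. By (4), every inter-event time $s$ satisfies $se^{\beta s}\ge\alpha/C$.

(b) Now (8) gives $-\dot\psi\ge a(1+\|\dot y\|)$ in $U$, for small $\varrho$ and some $a>0$. Suppose $\|y(0)-y^*\|<\varrho/2$ and $\psi(y(0))<a\varrho/2$. Since $\psi\ge0$, the trajectory has length less than $\varrho/2$ and stays in $U$, and $T\le\psi(y(0))/a$. It therefore has a limit as $t\to T$. This limit lies in $\partial\mathcal Y$ by (2), and it has a jam by the proof of (a). ∎

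The following theorem turns this test into conditions on the graph.

**Theorem 3.2.** Consider the system (3)–(4) on a rooted graph $\mathcal G$.

(i) If $\mathcal G$ has no tug-of-war path and no whip, then the conclusions of Lemma 3.1(a) hold for every $p$, every formation, all gains and all $\alpha,\beta$.

(ii) If $p\ge2$ and $\mathcal G$ has a tug-of-war path, then for all gains and all $\alpha,\beta$ there is a formation for which some solution breaks down.

(iii) If $p\ge2$ and $\mathcal G$ has a whip of length at least four, then there are gains and a formation such that, for all $\alpha,\beta$, a nonempty open set of initial states leads to breakdown.

In particular, let $p\ge2$ and suppose no one-way link lies on a directed triangle. Then $\mathcal G$ is safe if and only if it has neither a tug-of-war path nor a whip.

*Proof.* **(i)** Suppose $\lambda$ is a jam at $y^*$. Let $\mathcal H$ be the graph of all arcs whose links have $\lambda_f>0$. Among the strongly connected components of $\mathcal H$ that contain the tail of an arc, choose one, $S$, from which no other can be reached. Every arc of $\mathcal H$ leaving $S$ is one-way and ends at an agent with $v_j=0$.

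Suppose first that some arc of $\mathcal H$ inside $S$ is one-way. It lies on a mixed cycle $Z$ of $\mathcal H$. Label this cycle $1,\dots,N$, and write $r_i=r_{i,i+1}$ and $\lambda_i=\lambda_{i,i+1}>0$, with indices modulo $N$. By Lemma 2.3,
$$v_i=c_i(\lambda_ir_i-\tilde\lambda_{i-1}r_{i-1}),$$
where $\tilde\lambda_{i-1}$ equals $\lambda_{i-1}$ for a two-way link and $0$ otherwise. Hence
$$\sum_{f\in Z}(R\lambda)_f=\sum_iv_i\cdot(r_i-r_{i-1})=\sum_ic_i(\lambda_i+\tilde\lambda_{i-1})(1-r_i\cdot r_{i-1}).$$
This is positive, because the sides of a closed polygon cannot all have the same direction. As in cyclic pursuit, the perimeter shrinks, which contradicts $R\lambda\le0$.

Suppose next that all arcs of $\mathcal H$ inside $S$ are two-way. Let $\mathcal B$ be the set of links that carry an arc of $\mathcal H$ with tail in $S$. By (6),
$$0\ge\sum_{f\in\mathcal B}\lambda_f(R\lambda)_f=\sum_{i\in S}\frac{\|v_i\|^2}{c_i}.$$
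So $v=0$ on $S$. Put $w_f=\lambda_f/\delta_f$ on $\mathcal B$ and $w_f=0$ elsewhere. Then $L_wy^*=0$, and Lemma 2.2 gives a tug-of-war path, a contradiction.

Thus there is no jam, and Lemma 3.1(a) applies.

**(ii)** Use the formation of Lemma 2.6(a). Call an agent *outer* if it is not one of $i_1,\dots,i_{m-1}$. Outer agents use only links with margin at least $\delta^*$.

Since $\mathcal G$ is rooted, one end of the path senses some agent, say the end $i_m$. Take a unit vector $\xi$. Let $y_{i_m}(0)=\eta\xi/2$, and let $y_i(0)=0$ for all other agents. Since $\omega_f\ge2/\Delta$,
$$\xi\cdot u_{i_m}(0)\le-c_{i_m}\eta/\Delta,\qquad \xi\cdot u_{i_0}(0)\ge0.$$
Also $u_i(0)=O(\eta)$ for every outer agent.

Put $t_0=(m+1)\Delta/c_{i_m}$ and suppose $T>t_0$. As long as $t\le t_0$ and no outer agent has triggered again, the outer agents satisfy $y_i=O(\eta)$. So do the other agents, which are within $m\eta$ of $i_0$. Hence $e_i=O(\eta)$ for outer agents.

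For small $\eta$ this is below $\alpha e^{-\beta t_0}$, so no outer agent triggers in $(0,t_0]$. Therefore
$$\xi\cdot(y_{i_0}-y_{i_m})(t_0)\ge-\eta/2+(m+1)\eta>m\eta.$$
This is impossible in $\mathcal Y$.

**(iii)** Label the cycle $1,\dots,N$ so that $N\to1$ is one-way. Place it on a convex polygon with exterior angle $3\pi/4$ at $b$ and exterior angle
$$\theta=\frac{5\pi}{4(N-1)}<\frac\pi2$$
at every other vertex. Such a polygon can be circumscribed about a circle. Write $r_i=r_{i,i+1}$ and $\mu_i=\mu_{i,i+1}$.

Put $\mu_b=1$ and, going around the cycle, $\mu_i=\frac12\mu_{i-1}\cos\theta$ for $i\ne b$. Then
$$F_i\cdot r_i=\mu_i-\mu_{i-1}\cos\theta<0,\qquad i\ne b.$$

The vectors $r_b$ and $P=r_b-\mu_{b-1}r_{b-1}$ are linearly independent. So there is a vector $\zeta$ with $\zeta\cdot r_b<0<\zeta\cdot P$. After scaling it down, we also have $\|\zeta\|^2<\zeta\cdot P$. Write $\zeta-P=\gamma h$ with $\gamma>0$ and $\|h\|=1$. Place $b'$ at unit distance from $b$ in the direction $h$, and put $\mu_{bb'}=\gamma$. Then $F_b=\zeta$, and
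$$F_b\cdot r_b<0,\qquad F_b\cdot h<0.\tag{9}$$

Choose $c_i=\epsilon^i$ on the cycle and $c_{b'}=\epsilon^{N+1}$. By (7), the entry of $R^\top\mu$ is

- $\epsilon^i(F_i\cdot r_i+O(\epsilon))$ on the link $\{i,i+1\}$ for $i<N$;
- $\epsilon^NF_N\cdot r_N$ on the one-way link $\{N,1\}$;
- $\epsilon^b(F_b\cdot h+O(\epsilon))$ on the link $\{b,b'\}$.

All entries are negative for small $\epsilon>0$.

Finally, put the remaining agents at the position of $b$, with any gains. Let $l_f$ be the lengths of the links of the whip in this figure, and take the formation of Lemma 2.6(b). For small $\eta$, the figure scaled by $\eta$ is a point of $\partial\mathcal Y$ whose taut links are exactly those of the whip. Lemma 3.1(b) applies. ∎

**Remark 3.3.** The failure in (ii) uses the hold between events. The failure in (iii) uses only the bound on $e$, so it also occurs under continuous control.

Whips are harmless when $p=1$. Suppose a jam on the line has $\max_iv_i>0$. The rightmost agent attaining this maximum has an arc with $\lambda_{ij}>0$ to an agent on its right. Then $R\lambda\le0$ gives $v_j\ge v_i$, a contradiction. By symmetry $v=0$, and Lemma 2.2 gives a tug-of-war path.

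Part (iii) uses unequal gains, so we now turn to the original choice $c_i=1$. For $N\ge3$, let $\mathcal S_N$ consist of a one-way ring $1\to2\to\cdots\to N\to1$ and partners $1',\dots,N'$ with two-way links $i\leftrightarrow i'$. It has no tug-of-war path, since only one one-way arc leaves each pair $\{i,i'\}$.

**Theorem 3.4.** Consider the system (3)–(4) on $\mathcal S_N$ with unit gains and any $\alpha,\beta$.

(i) If $N\le9$, the conclusions of Lemma 3.1(a) hold for every $p$ and every formation.

(ii) If $N\ge10$ and $p\ge2$, rendezvous breaks down from a nonempty open set of initial states. All ring links reach length $\Delta$ at the same finite time.

*Proof.* **(i)** Consider a jam, for any $N\ge3$. Write $\lambda_i,r_i$ for the tension and direction of the link from $i$ to $i+1$, and $\lambda_i',h_i$ for those of the link from $i$ to $i'$. Links that are not taut have zero tension. Then $v_i=\lambda_ir_i+\lambda_i'h_i$ and $v_{i'}=-\lambda_i'h_i$.

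The inequality on $\{i,i'\}$ gives $\lambda_i'(\lambda_i\,r_i\cdot h_i+2\lambda_i')\le0$. Equivalently,
$$\big\|v_i-\tfrac34\lambda_ir_i\big\|\le\tfrac14\lambda_i.$$
If $\lambda_i=0$, then $\lambda_i'=0$ and $v_i=0$. If $\lambda_i>0$, then $v_i\ne0$, and its angle with $r_i$ is at most $\varphi=\arcsin\frac13$.

Some $\lambda_i$ is therefore positive. For such an $i$, the inequality on the ring link gives $0<v_i\cdot r_i\le v_{i+1}\cdot r_i$, so $\lambda_{i+1}>0$. Thus *in every jam, all ring links are taut*.

Let $\theta_i\in[0,\pi]$ be the angle between $r_{i-1}$ and $r_i$, and put $a_i=v_i\cdot r_i>0$. Then
$$a_{i-1}\le v_i\cdot r_{i-1}\le a_i(\cos\theta_i+\tan\varphi\sin\theta_i)=a_i\frac{\cos(\theta_i-\varphi)}{\cos\varphi}.$$
So every $\cos(\theta_i-\varphi)$ is positive, and their product is at least $\cos^N\varphi$. By concavity of $\log\cos$, the mean angle $\bar\theta$ satisfies $\cos(\bar\theta-\varphi)\ge\cos\varphi$. Hence $\bar\theta\le2\varphi$.

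The exterior angles of a closed polygon in $\mathbb R^p$ sum to at least $2\pi$ (Fenchel's inequality, see Milnor, 1950). A jam therefore requires $\sin(\pi/N)\le\frac13$. Since $\sin(\pi/9)>\frac13$, there is no jam for $N\le9$.

**(ii)** Now $s=\sin(\pi/N)<\frac13$. Put the ring on a regular $N$-gon of side $\Delta$, and let $\nu_i$ be the outward radial unit vector at vertex $i$. Then $r_i-r_{i-1}=-2s\nu_i$ and $r_i\cdot\nu_i=-s$.

Put $i'$ at distance $\Delta$ from $i$ in the direction $h_i=(\nu_i-r_i)/\|\nu_i-r_i\|$. Then
$$h_i\cdot\nu_i=-h_i\cdot r_i=\chi,\qquad \chi=\sqrt{(1+s)/2}.$$
Take $\mu=1$ on ring links and $\mu=\gamma$ on partner links. This gives $F_i=-2s\nu_i+\gamma h_i$ and $F_{i'}=-\gamma h_i$. By (7), $R^\top\mu$ equals $2s^2-\gamma\chi$ on ring links and $2(\gamma-s\chi)$ on partner links.

Both are negative when $2s^2/\chi<\gamma<s\chi$, and this interval is nonempty because $s<\frac13$. By Lemma 3.1(b), nearby solutions break down and tend to a point with a jam. By the proof of (i), all ring links are taut there. ∎

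## 4. Formation Control with One-Way Links: Double Integrators

In this section, the agents and their controllers are
$$\dot x_i=q_i,\qquad \dot q_i=-g_i(t^i_k)-k_3q_i,\qquad g=L_\omega(k_1y+k_2q),\tag{10}$$
for $t\in[t^i_k,t^i_{k+1})$, with $k_1,k_2>0$ and $k_3\ge0$. The triggering times are given by (4) with this $g$. This is the second scheme of Yi et al. (2016), without their restrictions on the parameters.

We use a change of variables that is standard in second-order consensus. Put $\kappa=k_1/k_2$ and $z=y+q/\kappa$. With $e_i(t)=g_i(t)-g_i(t^i_k)$,
$$\dot y=\kappa(z-y),\qquad \dot z=-k_2L_\omega z+(k_3-\kappa)(y-z)+e/\kappa.\tag{11}$$
Let $B(t)=\max_i\max\{\|y_i(t)\|,\|z_i(t)\|\}$. The transition matrices of $-k_2L_\omega$ are row-stochastic, so Grönwall's inequality gives
$$B(t)\le\Big(B(0)+\frac{\alpha}{\kappa\beta}\Big)e^{Kt},\qquad K=2\max\{\kappa,|k_3-\kappa|\}.\tag{12}$$
This bound does not involve the weights. Since the weights are scalars, it also holds after applying the same orthogonal projection to every $y_i$ and $z_i$.

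If $k_2k_3\ge k_1$, then (11) is a perturbed Laplacian system on $2n$ nodes, with Laplacian
$$M_\omega=\begin{bmatrix}\kappa I&-\kappa I\\-(k_3-\kappa)I&(k_3-\kappa)I+k_2L_\omega\end{bmatrix}.$$
Its graph is rooted, and (12) then holds with $K=0$.

Singular speed couplings are known to prevent collisions in symmetric flocking models, see Carrillo et al. (2017). The next theorem shows that here they remove the whip obstruction.

**Theorem 4.1.** Consider the system (10), (4) on a rooted graph $\mathcal G$. Fix any $c_i,k_1,k_2,\alpha,\beta>0$ and $k_3\ge0$.

(i) If $\mathcal G$ has no tug-of-war path, then $T=\infty$ for every $p$, every formation and every admissible initial state.

(ii) If moreover $k_2k_3\ge k_1$, the agents converge to the formation and their speeds tend to zero, both exponentially. If also $\beta<\rho_2(M_{\omega^0})$, the inter-event times of each solution have a positive lower bound.

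(iii) If $p\ge2$ and $\mathcal G$ has a tug-of-war path, then for some formation a nonempty open set of initial states leads to breakdown. For $p\ge3$, the formation can be taken to be rendezvous.

In particular, for $p\ge2$, $\mathcal G$ is safe if and only if it has no tug-of-war path.

*Proof.* **(i)** We prove the following claim for $T\le\infty$: *if $y$ and $z$ are bounded on $[0,T)$, then the slacks are bounded away from zero on $[0,T)$.* Together with (12) and (2), it gives $T=\infty$.

Suppose the claim fails. For small $\varepsilon>0$, let $t_\varepsilon$ be the first time at which $\min_f\sigma_f=\varepsilon$. These times are positive and increase as $\varepsilon$ decreases. Along a sequence $\varepsilon\to0$, the minimum is attained on the same link $\{i,j\}$.

The length of this link has nonnegative derivative at $t_\varepsilon$. By (11), $(y_i-y_j)\cdot(z_i-z_j)\ge\|y_i-y_j\|^2$ at that time. Hence
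$$\|z_i(t_\varepsilon)-z_j(t_\varepsilon)\|\ge\delta_{ij}-\varepsilon.\tag{13}$$

We now magnify time before $t_\varepsilon$. For $-t_\varepsilon/\varepsilon^2\le s\le0$, put
$$z^\varepsilon(s)=z(t_\varepsilon+\varepsilon^2s),\qquad w^\varepsilon_f(s)=\varepsilon^2\omega_f(t_\varepsilon+\varepsilon^2s).$$
On this interval every slack is at least $\varepsilon$. By (1), $\omega_f\le2\Delta/\varepsilon^2$ and $|d\omega_f/d\sigma_f|\le3\Delta/\varepsilon^3$. The speeds are bounded, so $|\dot\sigma_f|\le C$ almost everywhere. Therefore
$$0\le w_f^\varepsilon\le2\Delta,\qquad \Big|\frac{dw_f^\varepsilon}{ds}\Big|\le3C\Delta\varepsilon,\qquad \frac{dz^\varepsilon}{ds}=-k_2L_{w^\varepsilon}z^\varepsilon+O(\varepsilon^2).$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$. The limit of $w^\varepsilon$ is a constant vector $w\ge0$ with $w_{ij}=\delta_{ij}>0$. The limit $\bar z$ of $z^\varepsilon$ is bounded and solves $d\bar z/ds=-k_2L_w\bar z$. Thus
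$$L_w\bar z(0)=L_we^{-k_2SL_w}\,\bar z(-S)\to0\quad\text{as }S\to\infty.$$
So $L_w\bar z(0)=0$, whereas $\bar z_i(0)\ne\bar z_j(0)$ by (13). Lemma 2.2 gives a tug-of-war path, which is a contradiction.

**(ii)** Now (12) holds with $K=0$. By the claim, the weights are bounded on $[0,\infty)$. Lemma 2.4, applied to $M_\omega$, shows that all differences among the $2n$ vectors $y_i,z_i$ decay exponentially. This gives convergence to the formation, $q=\kappa(z-y)\to0$ and $\omega\to\omega^0$.

If $\beta<\rho_2(M_{\omega^0})$, these differences are $O(e^{-\beta t})$. By (11), so are $\dot y$ and $\dot z$. Hence $\dot g=O(e^{-\beta t})$ almost everywhere, and the inter-event bound follows as in Lemma 3.1(a).

**(iii)** We need a point $y^*\in\partial\mathcal Y$ whose taut links are exactly those of the path, and a unit vector $\xi$ with
$$\xi\cdot(y^*_{i_k}-y^*_{i_{k-1}})\ge0,\qquad k=1,\dots,m.\tag{14}$$
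For $p\ge2$, use Lemma 2.6(a) with $m\eta<\delta^*$. Put $y^*_{i_k}=k\eta\xi$, and put all other agents at $0$. For rendezvous with $p\ge3$, let $y^*$ be the unscaled planar arrangement in the proof of Lemma 2.6(a), and take $\xi$ normal to its plane.

For large $Q$, consider the nonempty open set of admissible initial states with
$$\|y(0)-y^*\|<1/Q,\qquad \|q_{i_m}(0)-Q\xi\|<1,\qquad \|q_i(0)\|<1\ \ (i\ne i_m).$$
Suppose one of them has $T>t_1:=\vartheta/Q$, where $\vartheta\in(0,1)$ is chosen below. Let $\Pi$ be the projection onto $\xi^\perp$. By (12), on $[0,t_1]$,
$$\|q_i\|\le CQ,\qquad \|\Pi q_i\|\le C,$$
with $C$ independent of $Q$ and $\vartheta$. So each agent moves by at most $C\vartheta$. Fix $\vartheta$ so small that the links off the path keep a fixed positive slack for all large $Q$.

The agents $i_0$ and $i_m$ use only those links. Their accelerations are therefore $O(Q)$, and their speeds change by $O(1)$ on $[0,t_1]$. Thus
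$$\xi\cdot(y_{i_m}-y_{i_0})(t_1)=\xi\cdot(y^*_{i_m}-y^*_{i_0})+\vartheta+O(1/Q).\tag{15}$$

On the other hand, $\Pi y_i(t_1)=\Pi y_i^*+O(1/Q)$, and each link of the path is shorter at time $t_1$ than at $y^*$. Pythagoras' theorem and (14) give
$$\xi\cdot(y_{i_k}-y_{i_{k-1}})(t_1)\le\xi\cdot(y^*_{i_k}-y^*_{i_{k-1}})+O(Q^{-1/2}).$$
Summing over $k$ contradicts (15) for large $Q$. ∎

The next proposition shows that the weight on relative speeds is essential for part (i).

**Proposition 4.2.** In (10) and (4), replace $g_i$ by
$$\sum_{j\in N_i}\big[k_1\omega_{ij}(y_i-y_j)+k_2(q_i-q_j)\big],$$
with any $k_1>0$ and $k_2,k_3\ge0$. On every one-way cycle with $n\ge3$ agents, and for $p\ge2$, rendezvous breaks down from some admissible initial state.

*Proof.* Work in a plane, identified with $\mathbb C$, and put $\zeta=e^{2\pi\mathrm i/n}$. The closed loop, including its triggering rule, commutes with rotations and cyclic relabeling. So it preserves the form $y_j=\zeta^jY$. For such solutions $|Y|<\varrho:=\Delta/|\zeta-1|$, and
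$$\ddot Y=(\zeta-1)(k_1\omega Y+k_2\dot Y)-k_3\dot Y+E,\qquad |E|\le\alpha.$$

Let $W=\operatorname{Re}(e^{-\pi\mathrm i/n}\,\overline Y\dot Y)$. The number $e^{-\pi\mathrm i/n}(\zeta-1)$ is purely imaginary, so the barrier term does not contribute to $\dot W$. Hence
$$\dot W\ge\cos(\pi/n)|\dot Y|^2-\varrho\big[(2k_2+k_3)|\dot Y|+\alpha\big].$$
Since $|\dot Y|\ge W/\varrho$, we get $\dot W\ge\cos(\pi/n)W^2/(2\varrho^2)$ whenever $W$ is large enough. The initial speed can be chosen to make $W(0)$ that large, and this forces $T<\infty$. ∎

**Corollary 4.3.** For $p\ge2$, the rooted graphs that are safe for (3) form a proper subset of those that are safe for (10). The same holds if all gains $c_i$ are fixed to be one.

*Proof.* The inclusion follows from Theorems 3.2(ii) and 4.1(i). By Theorem 3.4(ii), the graph $\mathcal S_{10}$ shows that it is strict. ∎

## 5. Examples

In this section, two examples with $p\ge2$ show the effect of exactly one one-way link. A tug-of-war path needs two such links, so all graphs below are safe for double integrators.

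Firstly, take a connected undirected graph without triangles and make one link one-way. The resulting graph is rooted. It is safe for single integrators *if and only if that link is a bridge or the whole graph is a cycle*.

Indeed, there is no whip in these two cases. In any other case, a shortest cycle through the link has no chord and has a link to an agent off the cycle. This is a whip of length at least four, and Theorem 3.2 gives the claim. For instance, making any one link of a $3\times3$ grid one-way destroys safety.

Secondly, one one-way link can cause breakdown with unit gains. Take the cycle
$$1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow N\to1,$$
and attach $J$ leaves to agent $1$ by two-way links. Use the polygon from the proof of Theorem 3.2(iii) with $b=1$, but choose $\mu_i=e^{-2\theta(i-1)}$.

Then $\mu_N=e^{-5\pi/2}$, and the angle between $r_N$ and $r_1$ is $3\pi/4$. So the vector $F_1$, the number $\gamma$ and the direction $h$ in (9) can be chosen independently of $N$. Put all leaves at unit distance from agent $1$ in the direction $h$, each with multiplier $\gamma/J$. Formula (7) gives the following entries.

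| Link | Entry of $R^\top\mu$ |
|---|---|
| $\{1,2\}$ | $F_1\cdot r_1+1-e^{-2\theta}\cos\theta$ |
| $\{i,i+1\}$, $2\le i<N$ | $2\mu_i(1-\cos\theta\cosh2\theta)$ |
| $\{N,1\}$ | $\mu_N(1-e^{2\theta}\cos\theta)$ |
| leaf link | $F_1\cdot h+\gamma/J$ |

As $N\to\infty$ we have $\theta\to0$, so all entries are negative for large $N$ and $J$. Lemma 2.6(b), with all leaves placed at $\tau_{b'}$, supplies the formation. By Lemma 3.1(b), a nonempty open set of initial states leads to breakdown. Restoring the single arc $1\to N$ makes the graph undirected, and hence safe.

## 6. Conclusions

In this paper, two event-triggered edge-tension controllers that both preserve connectivity on undirected graphs were shown to differ on rooted directed graphs in dimension at least two. For double integrators, the barrier weight on relative speeds keeps the speeds bounded over finite times, and tug-of-war paths are the only obstruction. For single integrators, whips can amplify tension and cause breakdown in finite time.

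The single-integrator classification leaves open the graphs without tug-of-war paths whose whips all have length three. A classification of all graphs for unit gains is also open, and Theorem 3.4 shows that it must depend on cycle lengths.
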